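# HOW MANY DIMENSIONS DOES A WASSERSTEIN BARYCENTER INDEX NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rank fusion by a restricted-support Wasserstein barycenter selects $k$ items greedily. It has been accelerated by learning a dot product that imitates the marginal gain, but no bound on the dimension of this dot product was known. We determine its worst-case exponent, up to a constant factor, for unit-norm embeddings with Euclidean or cosine cost. Call an encoder *faithful* if it orders marginal gains correctly up to a slack of $\epsilon$ in distances and $2\epsilon/k$ in gains. On a corpus of $N$ items, a training-free faithful encoder of dimension $k^{O(1/\epsilon^2)}\log N$ exists for any number of rankers and any regularization. Conversely, take three or more equally weighted rankers, regularization at most $1/k$, small $\epsilon$ and $k\ge 2^{1/\epsilon^2}$. Then on some corpus of size $k^{O(1/\epsilon^2)}$, every faithful encoder has dimension $k^{\Omega(1/\epsilon^2)}$, even if it is trained on that corpus with unlimited precision. For one ranker and no entropy penalty on the barycenter, dimension $k^{O(1/\epsilon)}\log N$ suffices, so the quadratic exponent comes from fusion. Finally, for the same $\epsilon$ and $k$, an index with small constant additive error needs $k^{\Theta(1/\epsilon^2)}$ probes in the worst case to retrieve an $\epsilon$-optimal set. The raw embeddings attain this bound, and no encoder fixed before the corpus beats it.

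## 1 INTRODUCTION

Set retrieval scores a list of results as a whole, so the value of an item depends on what has already been retrieved. This conflicts with vector indexing, which stores each item once. Recent systems resolve the conflict by moving the retrieved set $S$ to the query side. They write the marginal gain of an item $s$ as a dot product $\zeta(q,S)^\top\sigma(s)$ and perform each greedy step by maximum inner product search. Nair et al. (2026) follow this plan for facility location. WBFusion (Anonymous, 2027) follows it for rank fusion, with the restricted-support Wasserstein barycenter (RSWB) of $B$ rankers as the objective.

**Limitations of prior work and the challenge** The plan is useful only if $\sigma$ has moderate dimension. Theorem 6 of Anonymous (2027) gives a finite dimension but does not bound it. It also assumes that all pairwise costs are of the order of the permitted error. Under that assumption every candidate has the same gain up to that error (Section 2), so the result does not address corpora whose geometry matters.

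In general, a marginal gain is the difference of two optimal values, and one new item may reroute the mass of every ranker. This leaves no formula to expand for an upper bound. A lower bound faces a different obstacle. An index needs only the *order* of the gains, so it is not enough to show that their values are hard to approximate.

### 1.1 OUR CONTRIBUTIONS

All results concern unit vectors with Euclidean or cosine cost. The regularizers $\lambda$ and $\tau$ act on the transport plans and on the barycenter, respectively.

**An explicit encoder** We build a faithful encoder of dimension $k^{O(1/\epsilon^2)}\log N$ for all $B,\lambda,\tau$, with no restriction on the spread of the costs (Theorem 5). With any faithful encoder and exact inner product search, greedy retrieval attains $0.43$ of the normalized optimum, up to an additive $2\epsilon+\lambda+\tau$ (Theorem 7).

**A matching lower bound** Our main result is that dimension $k^{\Omega(1/\epsilon^2)}$ is necessary for $B\ge3$ equally weighted rankers, $\lambda+\tau\le1/k$, small $\epsilon$ and $k\ge2^{1/\epsilon^2}$ (Theorem 8). The bound uses only the order of the scores, and assumes nothing about norms, margins or training. For $B=1$ and $\tau=0$, dimension $k^{O(1/\epsilon)}\log N$ is enough (Theorem 6). Thus fusion is provably harder to encode than facility location.

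**The same price in probes** One might keep the encoder small and probe the index many times. For $k\ge1/\epsilon$, we show that $k^{O(1/\epsilon^2)}$ approximate probes on the raw embeddings retrieve a pool containing an $\epsilon$-optimal set (Theorem 9). For small $\epsilon$ and $k\ge2^{1/\epsilon^2}$, the exponent is optimal among adaptive algorithms and encoders of any dimension. This lower bound assumes that the encoder is fixed before the corpus and that the index may err by $k^{-1/4}$ (Theorem 10).

## 2 PRELIMINARIES

**Notations** The corpus $D$ has $N$ items with unit vectors $x_s\in\mathbb R^d$. The cost is $C[s,y]=\varphi(x_s^\top x_y)$, where $\varphi(u)=1-u$ (cosine) or $\varphi(u)=\sqrt{2-2u}$ (Euclidean). We put $\delta=\max C\le2$. A query $q$ is a tuple of arbitrary distributions $\mu_1,\dots,\mu_B$ on $D$. The rankers have weights $\beta_r>0$ that sum to one, and $\bar\mu=\sum_r\beta_r\mu_r$. We write $\Delta_S$ for the distributions on $S$ and $\mathrm{Ent}$ for Shannon entropy. Throughout, $0<\epsilon\le1$ and $2\le k\le N$, and hidden constants are absolute.

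**Definition 1** (RSWB objective; Anonymous, 2027)**.** For $\lambda,\tau\ge0$ and nonempty $S\subseteq D$,
$$F(q,S)=-\min_{\nu\in\Delta_S}\Big\{\sum_r\beta_r\min_{P_r}\sum_{s,y}P_r[s,y]\big(C[s,y]+\lambda(\ln P_r[s,y]-1)\big)-\tau\,\mathrm{Ent}(\nu)\Big\},$$
where $P_r$ ranges over couplings of $\nu$ and $\mu_r$.

Write $P_r[s,y]=\mu_r[y]\,a_r(s|y)$, and let $\mathbb E$ average over $r\sim\beta$ and $y\sim\mu_r$. Then $F(q,S)$ differs by a term independent of $S$ from the *normalized objective*
$$f(S)=\max_{a,\nu}\ \mathbb E\,V_r(y)+\tau\,\mathrm{Ent}(\nu),\qquad V_r(y)=\sum_{s\in S}a_r(s|y)\,(\delta-C[s,y])+\lambda\,\mathrm{Ent}(a_r(\cdot|y))\ \ge0. \tag{1}$$
Let $f_k^*=\max_{|S|\le k}f(S)$. The entropy terms in (1) total between $0$ and $(\lambda+\tau)\ln|S|$, and uniform assignments attain the upper value. Hence every marginal gain is within $\delta$ of $(\lambda+\tau)\ln(1+1/|S|)$, and a single dimension suffices when an error of $\delta$ is allowed.

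**Definition 2** (Handicapped gain)**.** For $c\in\mathbb R^D$, let $G_{q,S}(c)$ be the increase in $F(q,S)$ when a new item with cost row $c$ joins $S$. For $s\notin S$, put
$$F(s\mid S,q)=G_{q,S}(C[s,\cdot]),\qquad F_\epsilon(s\mid S,q)=G_{q,S}(C[s,\cdot]+\epsilon).$$

Thus $F_\epsilon$ is the gain that $s$ would have if it were $\epsilon$ farther from everything. It satisfies $\max(0,F-\epsilon)\le F_\epsilon\le F$.

**Definition 3** (Faithful encoder)**.** A map $\sigma:D\to\mathbb R^m$ is *$(\epsilon,k)$-faithful* if for every query $q$ and every $S$ with $1\le|S|<k$, there is $\zeta(q,S)\in\mathbb R^m$ such that for all $s,s'\notin S$,
$$F_\epsilon(s\mid S,q)>F(s'\mid S,q)+2\epsilon/k\quad\Longrightarrow\quad\zeta(q,S)^\top\sigma(s)>\zeta(q,S)^\top\sigma(s').$$

Equivalently, in every collection of candidates, a top-scoring item is almost as good as the best handicapped one. The slack in gains scales as $1/k$ because it is paid at every greedy step.

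**Definition 4** (Approximate index)**.** Let $\sigma$ take values in a Euclidean unit ball. A *probe* of a *$\gamma$-approximate index* is a vector $\zeta$ in that ball. The index returns an item that it has not returned before, whose score $\zeta^\top\sigma(s)$ is within $\gamma$ of the largest score among such items.

## 3 MAIN RESULTS

**Our goal** We seek the smallest dimension of a faithful encoder, and the smallest number of probes that can replace such an encoder.

**Overview** Section 3.1 constructs the encoders and Section 3.2 uses them for retrieval. Section 3.3 gives the lower bound on the dimension, and Section 3.4 treats probes. All proofs are in Appendix C.

### 3.1 MARGINAL GAINS AS DOT PRODUCTS

The gain depends on a candidate only through its cost row, and this dependence is monotone and Lipschitz. A short hash of the candidate determines most of that row to within $\epsilon$. The query side can therefore tabulate one gain for each hash value.

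**Theorem 5** (Any number of rankers)**.** There is a random encoder $\sigma$ of dimension $k^{O(1/\epsilon^2)}\log N$, drawn using only $N,d,k,\epsilon$, with the following property. With probability at least $1-1/N$, for all $B,\beta,\lambda,\tau$, all queries $q$ and all nonempty $S$, there is $\zeta(q,S)$ such that
$$F_\epsilon(s\mid S,q)-\epsilon/k\ \le\ \zeta(q,S)^\top\sigma(s)\ \le\ F(s\mid S,q)+\epsilon/k\qquad\text{for all }s\notin S. \tag{2}$$
In particular, $\sigma$ is $(\epsilon,k)$-faithful.

Taking $k=2$ approximates every marginal gain within $3\epsilon/2$ in dimension $2^{O(1/\epsilon^2)}\log N$. A single ranker admits a smaller exponent.

**Theorem 6** (One ranker)**.** If $B=1$ and $\tau=0$, then for every $\lambda\ge0$, (2) can be achieved in dimension $k^{O(1/\epsilon)}\log N$.

### 3.2 GREEDY RETRIEVAL WITH A FAITHFUL ENCODER

**Algorithm 1** One search per step

1. Let $S_1$ be any singleton.
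2. For $i=1,\dots,k-1$, form $S_{i+1}$ by adding an item $s\notin S_i$ that maximizes $\zeta(q,S_i)^\top\sigma(s)$.

The analysis of Anonymous (2027) relies on the submodularity ratio $e^{-2\delta/(\lambda+\tau)}$, which vanishes as the regularization is removed. The next bound avoids this ratio, and shows that Definition 3 is strong enough for retrieval.

**Theorem 7** (End-to-end guarantee)**.** With an $(\epsilon,k)$-faithful encoder, Algorithm 1 satisfies
$$f(S_k)\ \ge\ 0.43\,f_k^*-2\epsilon-(\lambda+\tau).$$

### 3.3 A MATCHING LOWER BOUND

**Theorem 8** (Three rankers force the quadratic exponent)**.** There are absolute constants $\epsilon_0,c>0$ such that the following holds for either cost. Let $\epsilon\le\epsilon_0$, $k\ge2^{1/\epsilon^2}$ and $\lambda+\tau\le1/k$, and take $B\ge3$ equally weighted rankers. Then there is a corpus with $d\le k$ and $N\le k^{1/\epsilon^2}$ on which every $(\epsilon,k)$-faithful encoder has dimension at least $k^{c/\epsilon^2}\ge N^c$.

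The proof has two parts. A unit vector can have inner product of order $\epsilon$ with $t=\Theta(1/\epsilon^2)$ orthogonal directions, so a candidate can read $t$ bits of the query. Because the three rankers must send equal mass to each selected item, the items of $S$ can be made to enforce linear equations. We choose them so that a candidate gains if its bits form a word of a certain code, and gains nothing if its bits are far from that code. We then show that separating these two cases by a hyperplane takes $k^{\Omega(t)}$ dimensions.

### 3.4 TRADING DIMENSIONS FOR PROBES

**Algorithm 2** Many probes on the raw embeddings

1. Put $\xi=\epsilon/40$ and $t=\lceil\xi^{-2}\rceil$. Index the corpus with $\sigma(s)=x_s$.
2. Repeat $\lceil2(3k/\xi^2)^t\ln(10k)\rceil$ times: draw $t$ independent items from $\bar\mu$, and probe $k$ times with the mean of their vectors. Stop early if the corpus is exhausted.
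3. Output the pool of returned items.

**Theorem 9** (Upper bound on probes)**.** Let $\gamma\le\epsilon^2/1600$. For all $B,\beta,\lambda,\tau$, Algorithm 2 makes $(k/\epsilon)^{O(1/\epsilon^2)}$ probes of a $\gamma$-approximate index. With probability at least $0.9$, its pool contains a set $S$ with $|S|\le k$ and $f(S)\ge f_k^*-\epsilon$.

**Theorem 10** (Lower bound on probes)**.** There are absolute constants $\epsilon_0,c>0$ such that the following holds for either cost. Let $\epsilon\le\epsilon_0$, $k\ge2^{1/\epsilon^2}$, $\gamma\ge k^{-1/4}$, $d\ge k/\epsilon^2$, $B=1$ and $\lambda=\tau=0$. Fix a map $\sigma$ from the unit sphere of $\mathbb R^d$ to a Euclidean unit ball of any dimension. Fix also a randomized algorithm that sees the query and the vectors of its support, makes at most $k^{c/\epsilon^2}$ adaptive probes, and outputs a set $S$ of at most $k$ items that it has seen. Then there are a corpus of size $k^{O(1/\epsilon^2)}$, a query and a $\gamma$-approximate index for which
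$$\Pr\big[f(S)<0.43\,f_k^*-2\epsilon\big]\ge1/2 .$$

## 4 CONCLUSION

The marginal gains of barycenter fusion can be encoded as dot products without assuming that the corpus has small diameter. For small $\epsilon$, large $k$ and weak regularization, the worst-case exponent of $k$ in the dimension is $\Theta(1/\epsilon^2)$ as soon as three rankers are fused. With an approximate index and an encoder fixed in advance, the same exponent governs the number of probes. Guarantees for much smaller systems of these two kinds must therefore use strong regularization or special structure in the data.

# APPENDIX

## A LIMITATIONS AND FUTURE DIRECTIONS

The results are asymptotic and worst-case, and the constants give no numerical prediction at $k=10$. We allow arbitrary ranker distributions, whereas WBFusion uses softmaxes of standardized scores.

Theorem 8 leaves open the case of two rankers and the case of constant regularization. It concerns faithful encoders, and does not exclude other routes to a good final set. Theorem 10 excludes such routes only for approximate indexes and encoders fixed in advance. We do not claim that the exponent in Theorem 6 or the constant in Theorem 7 is optimal.

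## B RELATED WORKS

**Dimension of retrieval embeddings** The closest quantitative results concern documents made of $n$ vectors under Chamfer similarity. MUVERA (Dhulipala et al., 2024) gives dimension $n^{O(1/\epsilon^2)}$. Jayaram et al. (2026) prove lower bounds whose exponent approaches $1/\epsilon^2$, for encoders that approximate *values*. Our items are single vectors, and the difficulty comes from the retrieved set. Our lower bound reaches the exponent $1/\epsilon^2$ and requires only *order*. Weller et al. (2025) relate order-preserving retrieval to the sign-rank of a relevance matrix.

**Sign-rank** Lemma 12 follows Razborov and Sherstov (2010), who combine the theorem of Forster (2002) with pattern matrices (Sherstov, 2011). That method needs the sign to be prescribed on almost all entries, and our signs are unspecified throughout a gap. We make the gap rare by biasing the query bits. Cosets of linear codes are a standard source of locally indistinguishable distributions (Bogdanov et al., 2016). Encoding linear equations in three-way transport is in the spirit of De Loera and Onn (2006). Here the dual prices must also stay small, which is why our construction averages them along trees.

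**Hashing, kernels and sampling** Theorem 5 uses the hash of Charikar (2002), as MUVERA does. Theorem 6 uses polynomial kernels as in Shalev-Shwartz et al. (2011). The final recursion in Theorem 7 follows Nemhauser et al. (1978). Theorem 9 adapts the sampling of cluster centers of Inaba et al. (1994) and Bādoiu et al. (2002). Wang and Xie (2025) use related candidate sets for barycenters, and Cheng et al. (2026) approximate sparse barycenters without an index.

## C PROOFS OF ALL TECHNICAL RESULTS

Put $\phi(\theta)=\varphi(\cos\theta)$, which equals $1-\cos\theta$ or $2|\sin(\theta/2)|$. This function is even, $2\pi$-periodic and 1-Lipschitz. If $\theta_{sy}$ is the angle between $x_s$ and $x_y$, then $C[s,y]=\phi(\theta_{sy})$. Also, $\varphi'\le-1/2$ on $[0,1/4]$.

### C.1 PROOF OF THEOREM 5

A plan sends at most $\mu_r[y]$ from $y$ to the new item. Evaluating the optimal plans for a row $c$ at another row $c'$ therefore gives
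$$G_{q,S}(c')\ \ge\ G_{q,S}(c)-\sum_y\bar\mu[y]\,(c'[y]-c[y])_+ . \tag{3}$$

Let $L=\lceil2\pi^2\epsilon^{-2}\ln(2k)\rceil$. Let $h(s)\in\{0,1\}^L$ record the signs of the inner products of $x_s$ with $L$ independent standard Gaussian vectors. The bits of $h(s)$ and $h(y)$ differ independently, each with probability $\theta_{sy}/\pi$. With $\mathrm{Ham}$ denoting Hamming distance, define for $w\in\{0,1\}^L$
$$c_{h,w}[y]=\phi\big(\tfrac\pi L\mathrm{Ham}(w,h(y))\big)+\tfrac\epsilon2,\qquad e_h(s,y)=\Big(\big|\tfrac\pi L\mathrm{Ham}(h(s),h(y))-\theta_{sy}\big|-\tfrac\epsilon2\Big)_+ .$$
Then
$$C[s,y]-e_h(s,y)\ \le\ c_{h,h(s)}[y]\ \le\ C[s,y]+\epsilon+e_h(s,y). \tag{4}$$
By Hoeffding's inequality,
$$\mathbb E_h\,e_h(s,y)\le\int_{\epsilon/2}^\infty2e^{-2Lu^2/\pi^2}\,du\le\frac{\pi^2}{L\epsilon}\,e^{-L\epsilon^2/(2\pi^2)}\le\frac{\epsilon}{2k}.$$

Draw $R=\lceil6\pi^2k^2\epsilon^{-2}\ln N\rceil$ independent hashes $h_1,\dots,h_R$. Since $0\le e_h\le\pi$, Hoeffding's inequality and a union bound show that, with probability at least $1-1/N$, we have $\frac1R\sum_ie_{h_i}(s,y)\le\epsilon/k$ for all $N^2$ pairs $(s,y)$.

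Index the coordinates by pairs $(i,w)$, and set
$$\sigma(s)[i,w]=\mathbf 1[h_i(s)=w],\qquad \zeta(q,S)[i,w]=G_{q,S}(c_{h_i,w})/R .$$
The dot product is the average of $G_{q,S}(c_{h_i,h_i(s)})$ over $i$. Averaging (3) with the two sides of (4) proves (2). The dimension is $R2^L=k^{O(1/\epsilon^2)}\log N$. ∎

### C.2 PROOF OF THEOREM 6

When $B=1$ and $\tau=0$, the maximization in (1) separates over $y$. Each term is a maximum if $\lambda=0$ and a log-sum-exp otherwise. Hence $G_{q,S}(c)=\sum_y\mu_1[y]\,g_y(c[y])$, where each $g_y$ depends on $S$ and is nonincreasing and 1-Lipschitz.

Let $M=\lceil20/\epsilon\rceil$ and $\ell=\lceil\log_2k\rceil+1$. Let $\xi\in[-\pi,\pi]$ have density proportional to the Jackson kernel
$$K(\xi)=\Big(\frac{\sin(M\xi/2)}{M\sin(\xi/2)}\Big)^{2\ell}.$$
We have $K(\xi)\le(\pi/(M|\xi|))^{2\ell}$ throughout, and $K(\xi)\ge(2/\pi)^{2\ell}$ for $|\xi|\le\pi/M$. Integrating these bounds gives
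$$\mathbb E_\xi(|\xi|-\epsilon/2)_+\le\frac{M\epsilon^2}{4\pi(2\ell-2)}\Big(\frac{\pi^2}{M\epsilon}\Big)^{2\ell}\le\epsilon\,4^{-\ell}\le\frac\epsilon{2k}.$$

The kernel is an even trigonometric polynomial of degree $J=\ell(M-1)$. Therefore
$$\mathbb E_\xi\,g_y\big(\phi(\theta+\xi)+\epsilon/2\big)=Q_y(\cos\theta)$$
for a polynomial $Q_y$ of degree at most $J$. Monotonicity and the Lipschitz bounds give
$$g_y(C[s,y]+\epsilon)-\tfrac\epsilon{2k}\ \le\ Q_y(x_s^\top x_y)\ \le\ g_y(C[s,y])+\tfrac\epsilon{2k}.$$

The polynomial $Q_y$ varies by at most $2$ on $[-1,1]$, so its nonconstant Chebyshev coefficients have absolute value at most $4$. The absolute values of the coefficients of the $j$th Chebyshev polynomial sum to at most $3^j$. Writing $Q_y(u)=\sum_jb_{yj}u^j$, we obtain $\sum_{j\ge1}|b_{yj}|\le6\cdot3^J$.

By the Johnson–Lindenstrauss lemma, $N$ unit vectors have images in dimension $O(\eta^{-2}\log N)$ that preserve all their inner products within $\eta$. Apply this with $\eta=\epsilon/(12k3^J)$ to the vectors $x_s^{\otimes j}$, for each $1\le j\le J$, and call the images $z_{sj}$. Set
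$$\sigma(s)=(1,z_{s1},\dots,z_{sJ}),\qquad\zeta(q,S)=\sum_y\mu_1[y]\,(b_{y0},\,b_{y1}z_{y1},\dots,b_{yJ}z_{yJ}).$$
Their dot product is within $\epsilon/(2k)$ of $\sum_y\mu_1[y]Q_y(x_s^\top x_y)$, which proves (2). Since $J=O(\epsilon^{-1}\log k)$, the dimension is $k^{O(1/\epsilon)}\log N$. ∎

### C.3 PROOF OF THEOREM 7

Let $O$ attain $f_k^*$, and let $S$ be nonempty. Let $(a^*,\nu^*)$ and $(a,\nu)$ be optimal in (1) for $O$ and $S$, respectively, and let $V$ refer to $a$. Put $\eta(u)=-u\ln u$.

Fix $o\in O$ and add a fresh copy of it to $S$. For each ranker $r$ and item $y$, put $\vartheta=(1-\nu^*[o])(1-a_r^*(o|y))$. Send the fraction $a_r^*(o|y)$ of $y$ to the copy, and the fraction $\vartheta\,a_r(s|y)$ to each $s\in S$. So far, $s$ has received at most $(1-\nu^*[o])\nu[s]$ from each ranker. Distribute the remaining mass so that it receives exactly this amount. The result is feasible.

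The function $\eta$ is concave and nonnegative on $[0,1]$. Hence the new assignment of $y$ has entropy at least $\eta(a_r^*(o|y))+\vartheta\,\mathrm{Ent}(a_r(\cdot|y))$. Likewise, the new barycenter has entropy at least $\eta(\nu^*[o])+(1-\nu^*[o])\mathrm{Ent}(\nu)$. Since $\delta-C\ge0$ and $\vartheta\ge1-\nu^*[o]-a_r^*(o|y)$, the new value is at least $f(S)+g_o$, where
$$g_o=\mathbb E\big[a_r^*(o|y)(\delta-C[o,y])+\lambda\eta(a_r^*(o|y))\big]+\tau\eta(\nu^*[o])-\nu^*[o]f(S)-\mathbb E\big[a_r^*(o|y)V_r(y)\big].$$
Summing over $o$ gives $\sum_og_o\ge f_k^*-2f(S)$.

If $o\notin S$, this solution shows that $F_\epsilon(o\mid S,q)\ge g_o-\epsilon\nu^*[o]$. If $o\in S$, merge it with its copy, which gives a solution feasible for $S$. Since $\eta(u+v)\ge\eta(u)+\eta(v)-(u+v)\ln2$, optimality of $(a,\nu)$ implies $g_o\le(\lambda+\tau)(\nu^*[o]+\nu[o])\ln2$. Therefore
$$\sum_{o\in O\setminus S}F_\epsilon(o\mid S,q)\ \ge\ f_k^*-2f(S)-\epsilon-2(\lambda+\tau)\ln2 .$$

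By faithfulness, the item chosen by Algorithm 1 has gain at least $\max_{s\notin S}F_\epsilon(s\mid S,q)-2\epsilon/k$. With $A=f_k^*-3\epsilon-2(\lambda+\tau)\ln2$, it follows that
$$f(S_{i+1})\ge f(S_i)+(A-2f(S_i))/k .$$
Finally, $f\ge0$ and $(1-2/k)^{k-1}\le e^{-2}$. Hence $f(S_k)\ge\frac12(1-e^{-2})A$, which implies the claim. ∎

### C.4 PROOF OF THEOREM 8

Divide the rankers into three groups of nearly equal size, and make the rankers in each group identical. This reduces the problem to three rankers with weights $\beta_r\ge1/5$.

Let $t$ be the largest power of two with $t\le\epsilon^{-2}/50000$, and let $n=\lfloor\sqrt k\rfloor$. Taking $\epsilon_0$ small makes $t$ as large as we need. Note that $k\ge2^{50000t}$.

**The code.** By the Gilbert–Varshamov bound, there is a linear code $\mathcal C\subseteq\mathbb F_2^t$ of dimension at most $0.09t$ whose dual has minimum distance greater than $t/100$. The uniform distribution on any coset of $\mathcal C$ is then uniform on every set of at most $t/100$ coordinates. A Hamming ball of radius $t/4$ has at most $2^{0.82t}$ points, so some $z^*$ is at distance at least $t/4$ from $\mathcal C$.

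Call $z\in\{0,1\}^t$ *good* if $z\in z^*+\mathcal C$, and *bad* if it is within distance $t/20$ of $\mathcal C$. A good word and a bad word differ in at least $t/5$ coordinates.

**The selected set.** The items that carry mass are called *clients*. They are grouped into *classes*, and each class belongs to one ranker. Ranker $r$ has a pool class $O_r$. Ranker 1 also has *input classes* $(i,b)$, for $i\in[t]$ and $b\in\{0,1\}$.

For each good word $c$, take a separate complete binary tree with leaves $1,\dots,t$. For each internal node $v$, create the classes

- $A_v,U_v$ of ranker 1,
- $M_v,U'_v$ of ranker 2,
- $L_v,L'_v$ of ranker 3.

At the root, $A_v$ is instead the pool $O_1$. At leaf $i$, $A_v$ denotes the input class $(i,c_i)$.

An item of $S$ is a triple of classes, one for each ranker. The set $S$ contains the *default item* $(O_1,O_2,O_3)$. For each internal node $v$ with children $v0$ and $v1$, it also contains the six items below. The last column is used in Lemma 11, with $\theta_v=2^{-\mathrm{depth}(v)-1}$.

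| Type | Triple | Change of mass |
|---|---|---|
| 1 | $(A_{v0},M_v,L_v)$ | $-\theta_v$ |
| 2 | $(A_{v1},M_v,L'_v)$ | $-\theta_v$ |
| 3 | $(A_v,M_v,O_3)$ | $+2\theta_v$ |
| 4 | $(U_v,O_2,L_v)$ | $+\theta_v$ |
| 5 | $(O_1,U'_v,L'_v)$ | $+\theta_v$ |
| 6 | $(U_v,U'_v,O_3)$ | $-\theta_v$ |

**The vectors.** Put $u=\varphi(1/8)$. Define $\kappa_0<1/8<\kappa_1$ by $\varphi(\kappa_0)=u+40\epsilon$ and $\varphi(\kappa_1)=u-10\epsilon$. Both lie in $[0,1/4]$, and $\kappa_1-\kappa_0\le100\epsilon$. Take orthonormal vectors $e_K$, one for each class $K$, together with $g$ and $g_{ij}$ for $i\in[t]$ and $0\le j\le n$. The corpus consists of the following items.

- Each class $K$ other than an input class has one client, with vector $\frac12e_K$.
- The input class $(i,b)$ has clients $(i,j,b)$ for $0\le j\le n$, with vectors $\frac12(e_{(i,b)}+g+g_{ij})$.
- The item $(K_1,K_2,K_3)$ of $S$ has vector $\frac14(e_{K_1}+e_{K_2}+e_{K_3})$.
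- Each $s\in[n]^t$ is a *candidate*, with vector $\frac14(e_{O_2}+e_{O_3})+2\kappa_0g+2(\kappa_1-\kappa_0)\sum_ig_{is_i}$.

All norms are at most one. For a candidate, the squared norm is at most $\frac18+\frac1{16}+40000\epsilon^2t<1$. Complete the clients to unit vectors along one new direction, and complete all other items along a second new direction.

An item of $S$ now has cost $u$ to the clients of its own three classes. A candidate $s$ has cost $u$ to $O_2$ and $O_3$. Its cost to $(i,j,b)$ is $u-10\epsilon$ if $j=s_i$, and $u+40\epsilon$ otherwise. Every other cost from these items to a client is $\varphi(0)\ge u+1/16$.

There are at most $2^t$ classes and at most $2^t$ items in $S$. Hence $|S|<k$, $d\le k$ and $k\le N\le k^t$.

**The queries.** We use unnormalized masses. Let $\nu^0$ give mass $t$ to the default item, mass $0$ to the type 3 item at each root, and mass $1$ to every other item of $S$. Its total is $\Lambda\le2^t$. Give each class the total $\nu^0$-mass of the triples that contain it. Each ranker then has total mass $\Lambda$, and each input class has mass $|\mathcal C|/2\ge1$.

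A query is indexed by a table $q\in\{0,1\}^{t\times n}$. Within the class $(i,b)$, it gives mass $1/n$ to each client $(i,j,b)$ with $j\ge1$ and $q_{ij}=b$. The rest of the mass of the class goes to $(i,0,b)$. The *pattern* of a candidate $s$ is $q_s=(q_{1s_1},\dots,q_{ts_t})$.

**Lemma 11** (Gains test the code)**.** Let $\lambda=\tau=0$. If $q_s$ is good, then $F_\epsilon(s\mid S,q)\ge\epsilon t/(n\Lambda)$. If $q_s$ is bad, then $F(s\mid S,q)=0$.

*Proof.* Every cost from $S$ to a client is at least $u$, and $\nu^0$ can be served entirely at cost $u$. So the optimal cost on $S$ is $u\Lambda$.

Suppose that $q_s=c$ is good, and put $\omega=t/n\le1$. In the tree of $c$, change the masses by $\omega$ times the last column of the table. They stay nonnegative. The changes in demand cancel on every class created for an internal node. For $A_v$, this is because the parent of $v$ has $\theta$-value $2\theta_v$. The demand on each input class $(i,c_i)$ falls by $\omega/t=1/n$. With $\Theta=\sum_v\theta_v=\frac12\log_2t$, the demands on $O_1,O_2,O_3$ rise by $\omega(1+\Theta)$, $\omega\Theta$ and $\omega\Theta$, respectively.

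Now lower the mass of the default item by $\omega(1+\Theta)\le t$. This leaves mass $\omega$ free in each of $O_2$ and $O_3$. We can also leave free the $t$ clients $(i,s_i,c_i)$, whose total mass is $\omega$. Assign all the free mass to $s$. Even with the handicap, the cost falls by $(10\beta_1-1)\epsilon\omega\ge\epsilon\omega$. Dividing by $\Lambda$ proves the first claim.

Suppose next that $z=q_s$ is bad. We give a price $p$ to each class, and the same price to its clients. Pools have price $0$. The input class $(i,b)$ has price $10\beta_1\epsilon$ if $b=z_i$, and $-40\beta_1\epsilon$ otherwise. In each tree, let $\bar p_v$ be the mean price of the leaves under $v$. Set $p(A_v)=\bar p_v$ at nonroot nodes, and
$$p(M_v)=-\bar p_v,\qquad p(L_v)=p(U'_v)=-p(L'_v)=-p(U_v)=\tfrac12(\bar p_{v1}-\bar p_{v0}).$$

All prices have absolute value at most $40\epsilon$. The three prices of each triple sum to zero, except for the type 3 item at a root. There the sum is $-\bar p_{\rm root}$, which is nonnegative because $z$ differs from each good word in at least $t/5$ coordinates. These exceptional items have no mass under $\nu^0$, so
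$$\sum_r\sum_y\mu_r[y]\,p(y)=0. \tag{5}$$

For $s'=(K_1,K_2,K_3)\in S$ put $\ell_r(s')=p(K_r)$, and put $\ell_r(s)=0$. We claim that for every $s'\in S\cup\{s\}$ and every $y$ with $\mu_r[y]>0$,
$$\beta_r(C[s',y]-u)+p(y)\ \ge\ \ell_r(s'). \tag{6}$$
There are four possible costs.

- At cost $u$, (6) is an equality.
- At cost $u-10\epsilon$, positive mass forces $y=(i,s_i,z_i)$, and (6) is again an equality.
- At cost $u+40\epsilon$, (6) follows from $p(y)\ge-40\beta_1\epsilon$.
- At cost $\varphi(0)$, (6) follows from $\beta_r/16\ge1/80\ge80\epsilon$.

Sum (6) against any feasible plans on $S\cup\{s\}$ with common marginal $\nu$. By (5), their cost minus $u\Lambda$ is at least $\sum_{s'}\nu[s']\sum_r\ell_r(s')\ge0$. Thus $s$ gains nothing. ∎

For the next lemma we use the following theorem of Forster (2002). Suppose that a finite set $X\subset\mathbb R^m$ has at least $m$ elements, and that every $m$ of them are linearly independent. Then there is an invertible matrix $T$ such that the unit vectors $\tilde x=Tx/\|Tx\|$ satisfy $\frac1{|X|}\sum_{x\in X}\tilde x\tilde x^\top=I/m$.

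**Lemma 12** (Separating good from bad)**.** Let $\zeta_q,\sigma_s\in\mathbb R^m$ be given for $q\in\{0,1\}^{t\times n}$ and $s\in[n]^t$. Suppose that $\zeta_q^\top\sigma_s$ is positive whenever $q_s$ is good, and negative whenever $q_s$ is bad. Then $m\ge n^{t/4000}/(3\cdot4^t)$.

*Proof.* Let $\mathcal Z$ be the set of words of weight at most $t/20$. Define the signed measure
$$\psi=\mathrm{Unif}(z^*+\mathcal C)-\frac1{|\mathcal Z|}\sum_{z\in\mathcal Z}\mathrm{Unif}(z+\mathcal C).$$
It is positive on good words, negative on bad words, and zero elsewhere. It satisfies $\sum_z\psi(z)^2\le2$, and $|\psi|\ge4^{-t}$ on $\mathcal Z$. It also annihilates every function of at most $t/100$ coordinates.

Draw $s$ uniformly. Independently, draw the entries of $q$ as independent Bernoulli variables with mean $\alpha=n^{-1/200}\le1/2$. Let $P_\alpha$ be the law of $q_s$, and put $w=\psi/P_\alpha$. Then
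$$\mathbb E\,w(q_s)^2\le2\alpha^{-t}=2n^{t/200},\qquad\Pr[q_s\notin\mathcal Z]\le2^t\alpha^{t/20}=2^tn^{-t/4000}. \tag{7}$$

Expand $w=\sum_{I\subseteq[t]}\hat w_I\chi_I$ in the orthonormal basis $\chi_I(z)=\prod_{i\in I}(z_i-\alpha)/\sqrt{\alpha(1-\alpha)}$ of $L^2(P_\alpha)$. The coefficient $\hat w_I=\sum_z\psi(z)\chi_I(z)$ vanishes when $|I|\le t/100$.

The function $q\mapsto\chi_I(q_s)$ depends on $s$ only through its restriction $s_I$. These functions are orthonormal for distinct pairs $(I,s_I)$. So for every $h:[n]^t\to\mathbb R$, Parseval's identity, Jensen's inequality and (7) give
$$\mathbb E_q\big(\mathbb E_s\,w(q_s)h(s)\big)^2=\sum_I\hat w_I^2\,n^{-|I|}\;\mathbb E_{s_I}\big(\mathbb E[h\mid s_I]\big)^2\ \le\ 2n^{-t/200}\,\mathbb E\,h^2. \tag{8}$$

We may assume $m\le n^t$. The hypotheses are finitely many strict inequalities. After a small perturbation, the $\sigma_s$ are therefore in general position and all $\zeta_q$ are nonzero. Apply Forster's matrix to the $\sigma_s$ and its inverse transpose to the $\zeta_q$, and normalize all vectors. Signs are preserved. Now $H=\zeta_q^\top\sigma_s$ satisfies $|H|\le1$ and $\mathbb E\,H^2=1/m$.

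Applying (8) to each coordinate of $\sigma_s$, and then the Cauchy–Schwarz inequality, gives
$$\mathbb E[w(q_s)H]\le2n^{-t/400}.$$
On the other hand, $w(q_s)H\ge0$ everywhere, and $|w|\ge4^{-t}$ on $\mathcal Z$. Together with $|H|\ge H^2$ and (7), this gives
$$\mathbb E[w(q_s)H]\ \ge\ 4^{-t}\,\mathbb E\big[H^2\,\mathbf 1[q_s\in\mathcal Z]\big]\ \ge\ 4^{-t}\big(1/m-2^tn^{-t/4000}\big).$$
Hence $1/m\le3\cdot4^tn^{-t/4000}$. ∎

**Completing the proof.** By (1), regularization changes each gain by at most $(\lambda+\tau)\ln k\le(\ln k)/k$. Since $k\ge2^{50000t}$ and $\Lambda\le2^t$,
$$\frac{\epsilon t}{n\Lambda}>\frac{2\ln k+2\epsilon}{k}.$$
By Lemma 11, a faithful encoder of dimension $m$ must therefore score every good candidate above every bad one, for each table $q$. One extra coordinate subtracts a separating threshold. Lemma 12 then gives $m+1\ge n^{t/4000}/(3\cdot4^t)$, so $m\ge k^{t/10^4}$. Since $t\ge\epsilon^{-2}/10^5$, the theorem follows. ∎

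### C.5 PROOF OF THEOREM 9

Fix an optimal set $O$, with barycenter $\nu$ and plans $P_r$. We replace its items by distinct items of the pool and keep the plans. The entropy terms do not change, so we only need to bound the extra transport cost. Items of $O$ that are already in the pool are kept.

Fix $o\in O$ with $\nu[o]\ge\xi/k$, and let $\rho=\sum_r\beta_rP_r[o,\cdot]/\nu[o]$. Put $w(y)=1$ for the cosine cost, and $w(y)=1/(\|x_o-x_y\|+\xi)$ for the Euclidean cost. In both cases, every item $s$ satisfies
$$C[s,y]-C[o,y]\ \le\ w(y)\,(x_o-x_s)^\top x_y+\xi. \tag{9}$$
For the Euclidean cost, this follows from $a\le(a^2+h^2)/(2h)$ with $a=\|x_s-x_y\|$ and $h=1/w(y)$.

Let $Z=\sum_y\rho[y]w(y)$ and $\tilde\rho=w\rho/Z$. Under $\tilde\rho$, let $g$ be the mean of $x_y$, and let $V$ be the mean of $\|x_y-x_o\|^2$. We have $1/3\le w\le1/\xi$ and $w(y)\|x_y-x_o\|^2\le4$. Therefore
$$Z\gamma\le\xi,\qquad ZV\le4,\qquad\tilde\rho\le(3k/\xi^2)\,\bar\mu .$$

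By Markov's inequality, the mean $\hat g$ of $t$ samples from $\tilde\rho$ satisfies $\|\hat g-g\|^2\le2V/t$ with probability at least $1/2$. For samples from $\bar\mu$, the same event thus has probability at least $\frac12(\xi^2/3k)^t$. With probability at least $0.9$, it occurs in some round for every such $o$.

Consider that round, and suppose that $o$ is not in the pool. Each of the $k$ items $s$ returned in the round satisfies $(x_o-x_s)^\top\hat g\le\gamma$. Equivalently, $\|x_s-\hat g\|^2\le\|x_o-\hat g\|^2+2\gamma$. Since $\|x_o-\hat g\|\le2\sqrt V$, we get $\|x_s-x_o\|\le4\sqrt V+\sqrt{2\gamma}$. By (9), replacing $o$ with $s$ raises the cost per unit mass by at most
$$Z(x_o-x_s)^\top g+\xi\ \le\ Z\gamma+Z\big(4\sqrt V+\sqrt{2\gamma}\big)\sqrt{2V/t}+\xi\ \le\ 29\xi .$$

Each such $o$ has $k$ possible replacements, so they can be chosen distinct from one another and from the kept items. The remaining items of $O$ have total mass at most $\xi$. Replacing them by arbitrary unused items of the pool costs at most $2\xi$. The total loss is at most $31\xi<\epsilon$. ∎

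### C.6 PROOF OF THEOREM 10

**The instance.** Let $t$ be the largest multiple of $8$ with $t\le\epsilon^{-2}/200$. We may assume $t\ge1024$. Put $T=\lfloor k^{t/50}\rfloor$. We show that $T$ probes are not enough.

Take orthonormal vectors $e_{ijb}$ for $i\in[t]$, $j\in[k]$ and $b\in\{0,1\}$. Let $\mathcal U$ be the set of the $(2k)^t$ vectors $t^{-1/2}\sum_ie_{ij_ib_i}$. For a table $q\in\{0,1\}^{t\times k}$, the ranker is uniform on the $kt$ vectors $e_{ijq_{ij}}$. A member of $\mathcal U$ *hits* at $i$ if $b_i=q_{ij_i}$. It is a *decoy* if it has at most $t/8$ hits, and *perfect* if it has $t$ hits.

The *background* consists of $T$ copies of each decoy and of each vector in the support of the ranker. The corpus is the background together with $k$ *hidden* perfect items. These partition the support according to $t$ independent uniform permutations of $[k]$. Each hidden item is thus uniform among the $k^t$ perfect vectors.

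Here $\delta=\varphi(0)$, and the hidden items give
$$f_k^*\ge g:=\varphi(0)-\varphi(t^{-1/2})\ge\frac1{2\sqrt t}\ge7\epsilon .$$
A background item contributes at most $\max(gt/8,2)/(kt)=g/(8k)$ to $f$. Hence every set of at most $k$ background items has value at most $g/8<0.43f_k^*-2\epsilon$. It remains to keep the hidden items from being returned.

**What one probe can expose.** For a probe $\zeta$, let $E_\zeta$ consist of the members of $\mathcal U$ whose score exceeds that of every decoy by more than $\gamma$. Put $\ell=\lceil k^{2/3}\rceil$. We claim that some table $q$ satisfies
$$|E_\zeta|\le4^t\ell^{t/8}k^{7t/8}\qquad\text{for all }\zeta. \tag{10}$$

We use the perceptron theorem (Novikoff, 1962). If finitely many vectors of norm at most $2$ have inner product at least $\gamma$ with a vector of norm at most $1$, then some sum of at most $4/\gamma^2$ of them, with repetition, has positive inner product with all of them.

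Apply this to the differences $\sigma(s)-\sigma(s')$, where $s\in E_\zeta$ and $s'$ is a decoy. It follows that a nonempty $E_\zeta$ lies in a decoy-free set of the form
$$\{s\in\mathcal U:\ w^\top\sigma(s)\ge w^\top\sigma(s_0)\}.$$
Here $s_0\in\mathcal U$, and $w$ is a sum of at most $4\sqrt k$ differences of points of $\sigma(\mathcal U)$. The family $\mathcal H$ of all sets of this form does not depend on $q$, and has at most $|\mathcal U|^{8\sqrt k+1}$ members.

Fix $H\in\mathcal H$ whose size exceeds the bound in (10). We choose $\ell$ of its members in turn, so that each uses at most $t/8$ table positions $(i,j_i)$ used by earlier ones. This is possible because, at every stage, at most $2^t\binom t{t/8}\ell^{t/8}k^{7t/8}$ vectors reuse $t/8$ or more positions.

Let $q$ be uniform. A chosen member is a decoy if it misses at all its new positions. These events are independent, and each has probability at least $2^{-t}$. So $H$ is decoy-free with probability at most $\exp(-2^{-t}\ell)$. Since $k\ge2^{200t}$,
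$$|\mathcal H|\exp(-2^{-t}\ell)\le\exp\big((8\sqrt k+1)\,t\ln(2k)-2^{-t}k^{2/3}\big)<1 .$$
This proves (10) for some $q$, which we now fix.

**Adaptive probes.** Simulate the algorithm against an exact index of the background alone, with a fixed rule for ties. The probes $\zeta_1,\dots,\zeta_T$ of this simulation are independent of the hidden items. At each probe, an unreturned copy of every decoy is available. Hence the simulated answer to $\zeta_i$ is also a legal answer for the full corpus, unless a hidden item lies in $E_{\zeta_i}$.

Let the real index give the simulated answer whenever it is legal. By (10), the two runs differ with probability at most
$$T\cdot k\cdot4^t(\ell/k)^{t/8}\ \le\ 5^t\,k^{1+t/50-t/24}\ <\ 1/2 .$$
By averaging, this bound also holds for some fixed choice of the hidden items. When the runs agree, the algorithm outputs only background items, which proves the theorem. ∎
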